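# Gradient flow can learn features without making them sparse, and outperform weight decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature learning is thought to come at a price. The sparse representations that let a network discard irrelevant directions of the input also make it overfit along the symmetries of the task. We show that gradient flow need not pay this price.

We train a one-hidden-layer ReLU network of width at least $n^5$ on $n$ noiseless examples, uniform on the sphere of $\mathbb R^d$ with $d$ fixed. The target is the norm of the projection onto an unknown subspace of dimension $m+1\ge5$. The initialization is balanced, with scale $\alpha\le1$ and $\log(1/\alpha)\le n^{o(1)}$. If the subspace is proper, $\alpha$ must also lie below a fixed negative power of $n$.

At a suitable stopping time, the squared test error is at most $n^{-2+1/(m+2)+o(1)}$. For $m\ge44$, training converges to an interpolant with error at most $n^{-2+9/m}$. In contrast, the learning-curve exponent is at most $1+3/m$ for every network with $O(n)$ neurons, at most $1+9/m$ for every minimizer with weight decay (if $m\ge9$), and at most $(m+3)/(d-1)$ for dot-product kernels (if the subspace is proper). We also show that the initial phase of training starts to break the symmetry at $\log(1/\alpha)=n^{1/2+o(1)}$.

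## 1 Introduction

A wide network initialized with large weights behaves as a kernel method [2, 3]. With small weights its neurons adapt to the data, which helps when the target depends on few directions of the input [4]. Yet adaptation does not always help, and a theory of feature learning should say when it does.

Petrini, Cagnetta, Vanden-Eijnden and Wyart [1] proposed an answer. They represent feature learning by the interpolant of least weight norm, which can be taken to have at most $n$ neurons. A task with a continuous symmetry needs a continuum of neurons, so this predictor is too rough. For the constant function on $\mathbb S^{d-1}$, they predict an error $n^{-\beta}$ with $\beta=1+3/(d-1)$, against $\beta=2+2/(d-1)$ for the neural tangent kernel (NTK). On numerical evidence, they extend the first prediction to unregularized gradient descent from a small initialization.

This picture suggests a trade-off: a network either learns the relevant directions and becomes sparse, or stays smooth and learns no features. We ask whether the training dynamics is really subject to it, on tasks that have both irrelevant directions and a continuous symmetry.

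### 1.1 Our contribution

We study the target $f^*(x)\propto|Px|$, where $P$ is an orthogonal projector of rank $m+1\ge5$. The case $P=I$ is the constant benchmark of [1]. We train both layers of a network of width at least $n^5$ by gradient flow on a fixed noiseless sample, from a balanced initialization of scale $\alpha$. The first two items below assume $\log(1/\alpha)\le n^{o(1)}$, and also $\alpha\le n^{-C}$ if $P\ne I$.

- **Features are learned, but not sparsely.** The neurons concentrate on the range of $P$ and remain uniformly spread within it. At a deterministic stopping time, the exponent is at least $2-1/(m+2)$. This beats every network with $O(n)$ neurons. If $P\ne I$, it also beats every dot-product kernel.

- **The advantage survives interpolation.** For $m\ge44$, the flow converges to zero training loss with exponent at least $2-9/m$. Every minimum-norm interpolant, and every minimizer with weight decay, has exponent at most $1+9/m$. On the constant benchmark with $d\ge45$, the sparse exponent of [1] therefore fails for gradient flow at every fixed scale $\alpha\le1$, however small.

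- **Symmetry breaking needs an exponentially small scale.** The first phase of training selects a single direction when $\log(1/\alpha)\ge\sqrt n\log^2n$. It keeps the features uniform when $\log n\le\log(1/\alpha)\ll\sqrt{n/\log n}$.

We do not claim that the exponents for gradient flow are sharp, or that it beats the NTK when $P=I$. We also do not determine the final error in the limit $\alpha\to0$ at fixed $n$.

### 1.2 Related work

At fixed $n$, a vanishing initialization aligns the neurons with a few directions [5, 6]. The solution eventually reached can differ from the minimum-norm one [1, 8]. For diagonal linear networks, Woodworth et al. [7] showed that an exponentially small scale can be needed to approach the $\ell_1$ solution. Our threshold is of the same nature, but here the departure from norm minimization improves the learning-curve exponent.

The closest work is by Hajjar and Chizat [9]. They show that symmetries are preserved at infinite width and infinite data, and they reduce the dynamics for $|Px|$ to one dimension. They leave open whether neurons converge to the subspace at a fixed initialization scale. We prove approximate alignment at small scale and with finite data, and do not settle their fixed-scale question. Ren, Zhou and Ge [10] analyze a first layer that computes $|x|$ under the population loss. Chizat et al. [12] prove local convergence of the population flow to teachers with a density. The size $n^{-1/2}$ of the weights in irrelevant directions was predicted in [11].

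Comparisons between finite networks and their mean-field limit appear in [13, 14, 15]. In particular, Glasgow and Bruna [15] obtain polynomial bounds, uniformly in time, when the square root of the population loss is integrable. From this line of work we take the observation that the interaction between neurons is dissipative, so that deviations grow only at a rate set by the residual. We use the dissipation to bring the squared error far below the sampling level $1/n$. We know of no earlier proof that gradient flow has a better learning-curve exponent than all weight-decay minimizers in noiseless ReLU regression.

Our lower bound for sparse networks is a variant of the zonotope bound of [16]; see also [17]. The bound for kernels uses standard dimension counting [18]. We also use Rudin's fourth-moment argument for sets with few additive relations [20] and the path-length argument of [21].

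## 2 Problem and notation

**Task.** Fix integers $5\le k\le d$ and put $m=k-1$. Let $P$ project orthogonally onto a $k$-dimensional subspace $U\subseteq\mathbb R^d$, and let $Q=I-P$. Let $\rho$ be the uniform probability measure on the unit sphere $\Sigma$ of $U$. The target is

$$f^*(x)=\int_\Sigma\sigma(\theta\cdot x)\,d\rho(\theta)=c_k|Px|,\qquad \sigma(t)=\max\{t,0\}.$$

The inputs $x_1,\dots,x_n$ are independent and uniform on $\mathbb S^{d-1}$, with $n\ge2$. For functions, $\|\cdot\|$ denotes the $L^2$ norm under the uniform law, and $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ refer to the empirical law. The test error is $\epsilon(f)=\|f-f^*\|^2$.

**Gradient flow.** The network and the norm on its parameters $\Theta=(a_j,w_j)_{j\le H}$ are

$$f_\Theta(x)=\frac1H\sum_{j=1}^Ha_j\sigma(w_j\cdot x),\qquad \|\Theta\|^2=\frac1H\sum_j\big(a_j^2+|w_j|^2\big).$$

Throughout, $H\ge n^5$. Initially $w_j=\alpha\omega_j$ and $a_j=\alpha s_j$, with $0<\alpha\le1$. The directions $\omega_j\in\mathbb S^{d-1}$ and the signs $s_j$ are uniform and independent. With residuals $r_i=f^*(x_i)-f_\Theta(x_i)$, the gradient flow of $\frac12\|r\|_n^2$ is

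$$\dot a_j=v_j\cdot w_j,\qquad \dot w_j=a_jv_j,\qquad v_j=\frac1n\sum_ir_i\,\sigma'_{ij}\,x_i. \tag{2.1}$$

Here $\sigma'_{ij}$ is $1$ if $w_j\cdot x_i>0$, is $0$ if $w_j\cdot x_i<0$, and is any number in $[0,1]$ otherwise. This differential inclusion has absolutely continuous solutions for all times, and our results hold for each of them.

We write $f_t$ for the predictor at time $t$, and $\hat w=w/|w|$. The distribution of the features is

$$\pi_t=\frac{\sum_j|w_j|^2\delta_{\hat w_j}}{\sum_j|w_j|^2}.$$

**Weight decay and lazy training.** As in [1], an infinitely wide network is $f=\int\sigma(\theta\cdot x)\,d\gamma(\theta)$, and weight decay penalizes the total variation $|\gamma|$. A *weight-decay predictor* is any minimizer of $\frac12\|f-f^*\|_n^2+\lambda|\gamma|$ for some $\lambda>0$, or any interpolant with least $|\gamma|$.

A *kernel predictor* is a function $\sum_ic_iK(x_i\cdot x)$, where $K$ is continuous and the coefficients depend only on the labels and the products $x_i\cdot x_l$. This includes the NTK with any ridge or stopping time.

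Positive constants $c,C$ depend only on $d$ and may change from line to line. Limits are taken as $n\to\infty$.

## 3 Asymptotic analysis of generalization

Put $\iota=1$ if $k<d$ and $\iota=0$ if $k=d$. Let $\chi\in(0,1)$ be the constant in (A.3), which depends only on $k$. Define

$$\eta=\log\Big(\frac e\alpha\Big)\sqrt{\frac{\log n}n}+\iota\,\alpha^\chi,\qquad \beta_m=2-\frac1{m+2}.$$

The first term of $\eta$ is the sampling noise accumulated while the weights grow. The second is what remains of the initialization outside $U$. We have $\eta=n^{-1/2+o(1)}$ whenever

$$\log(1/\alpha)\le n^{o(1)},\qquad\text{and, if }k<d,\quad\alpha\le n^{-1/(2\chi)}. \tag{3.1}$$

**Main result.**

**Theorem 1.** *Suppose $\eta\le c$. There is a deterministic time $T\le Cn$ such that, with probability at least $1-Cn^{-5}$,*

$$\epsilon(f_T)\le C\eta^{2\beta_m},\qquad \frac1H\sum_j|Qw_j(T)|^2\le C\eta^2.$$

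*The first bound also holds in expectation. If $\eta\to0$, then $\pi_T\to\rho$ weakly in probability. In particular, under (3.1), $\epsilon(f_T)\le n^{-2+1/(m+2)+o(1)}$.*

**Theorem 2.** *Suppose $m\ge44$ and $\eta\le n^{-1/2+1/(4m^2)}$, which holds for large $n$ under (3.1). With probability tending to one, the parameters converge as $t\to\infty$, the limit interpolates the data, and*

$$\sup_{T\le t\le\infty}\epsilon(f_t)\le n^{-2+9/m}.$$

*Moreover, $\pi_\infty\to\rho$ weakly in probability.*

**Comparison with the other regimes.**

**Proposition 3.**

*(a) Every network with $N\ge1$ neurons has $\epsilon(f)\ge cN^{-1-3/m}$.*

*(b) If $m\ge9$, then with probability tending to one every weight-decay predictor has $\epsilon(f)\ge n^{-1-9/m}$.*

*(c) If $k<d$, every kernel predictor has $\mathbb E\,\epsilon(f)\ge cn^{-(m+3)/(d-1)}$.*

Under (3.1), the exponents compare as follows.

| Predictor | Exponent | Range |
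|---|---|---|
| Gradient flow at time $T$ | $\ge2-1/(m+2)$ | $m\ge4$ |
| Gradient flow at convergence | $\ge2-9/m$ | $m\ge44$ |
| Any network with $O(n)$ neurons | $\le1+3/m$ | $m\ge4$ |
| Any weight-decay predictor | $\le1+9/m$ | $m\ge9$ |
| Any kernel predictor | $\le(m+3)/(d-1)$ | $k<d$ |

For $1\ll m\ll d$, the bounds are close to $2$ for gradient flow, $1$ for weight decay and $0$ for kernels. Theorem 2 and Proposition 3(a) also imply that the limiting network has at least $cn^{2-15/(m+3)}$ distinct feature directions.

**Strategy.** We compare the flow with an explicit symmetric trajectory, in three phases.

*Alignment* (Appendix B). While the output is small, each neuron climbs a potential whose maximizers form the whole sphere $\Sigma$. Nothing in the population pushes neurons along $\Sigma$. Sampling noise does, but only at a speed of about $n^{-1/2}$, for a time $\log(1/\alpha)$. The network thus arrives within distance $C\eta$ of a symmetric one.

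*Relaxation* (Appendix C). A parameter error $\eta$ would by itself give a test error $\eta^2\approx1/n$. However, the loss is convex up to the remainder of a first-order expansion. Few neurons have a kink near any given input, because the features are spread, so this remainder is only about $\eta^2$. The loss therefore falls like $\eta^2/t$ for a time of almost $\eta^{-2}$, which nearly squares the error.

*Interpolation* (Appendix D). The residual is now small enough to be fitted by a short motion. To show this we bound the gradient from below on a whole ball of parameters. The difficulty is that the ball only controls the displacement of the neurons in mean square. We resolve it with a lower bound in $L^{4/3}$ for combinations of ReLU features.

## 4 When does a small initialization break the symmetry?

Let $\alpha\le1/n$. Let $t_1$ be the first time at which the mass $\mathcal M=\frac1H\sum_j|w_j|^2$ reaches $1/n$. Up to this time the output is negligible, and the neurons only align with the data.

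**Proposition 4.**

*(a) If $\log(1/\alpha)=o(\sqrt{n/\log n})$, then $\pi_{t_1}\to\rho$ weakly in probability.*

*(b) If $\log(1/\alpha)\ge\sqrt n\log^2n$, there is a data-dependent $\theta^*\in\Sigma$ such that $\pi_{t_1}\{\theta:|\theta-\theta^*|\le\delta\}\to1$ in probability, for every fixed $\delta>0$.*

The limits $\alpha\to0$ and $n\to\infty$ therefore do not commute. The empirical potential varies along $\Sigma$ by about $n^{-1/2}$, and the neurons need a time $\sqrt n$ to feel this variation. For small samples, ordinary values of $\alpha$ may provide that much time, which could account for the sparsity observed in [1].

## 5 Conclusion

On the tasks $|Px|$, gradient flow from a moderately small initialization removes the irrelevant directions and keeps a continuum of features along the symmetry. Weight decay and lazy training each miss one of these two benefits. When $m$ is large and $P\neq I$, both lose a power of $n$. The minimum-norm interpolant can thus be a misleading model of feature learning even at the level of exponents.

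Our proofs concern one family of exactly symmetric targets, with noiseless labels, balanced initialization and continuous time. A natural guess for the true exponent is $2+2/m$, the value predicted in [1] for an NTK that is told the subspace. Proving this, and treating interpolation for small $m$, remain open.

## A Preliminaries

### A.1 Identities along the flow

By (2.1), $a_j^2-|w_j|^2$ is constant, and so $|\dot a_j|\le|v_j||a_j|$. Hence $a_j=s_j|w_j|\ne0$ at all finite times. We call a neuron positive or negative according to $s_j$.

The derivative of $w_j\cdot x_i$ vanishes almost everywhere on its zero set, so the chain rule holds with any choice of $\sigma'_{ij}$. It gives

$$\frac d{dt}\frac12\|r\|_n^2=-\|\dot\Theta\|^2,\qquad \frac d{dt}\|\Theta\|^2=4\langle r,f_\Theta\rangle_n\le\|f^*\|_n^2\le1. \tag{A.1}$$

### A.2 The alignment potential

Let $\Phi(w)=\mathbb E_x[f^*(x)\sigma(w\cdot x)]$ and $z=|Pw|^2/|w|^2$. For unit vectors with $\theta\cdot w=t$, the arc-cosine formula reads

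$$\mathbb E_x[\sigma(\theta\cdot x)\sigma(w\cdot x)]=\frac1{2\pi d}\Big(\frac{\pi t}2+\sqrt{1-t^2}+t\arcsin t\Big).$$

Averaging over $\theta\sim\rho$ removes the linear term. The rest is a series in $t^2$ with positive coefficients, since its second derivative is proportional to $(1-t^2)^{-1/2}$. It has a finite derivative at $t=1$. Therefore

$$\Phi(w)=|w|\phi(z),\qquad \phi(z)=\sum_{l\ge0}\phi_lz^l,\qquad\phi_l>0,$$

with $\phi\in C^1[0,1]$ and $\phi'\ge\phi_1$. Differentiation gives

$$|w|\nabla\Phi(w)=\phi\,w+2\phi'\,(Pw-zw),\qquad \nabla z=\frac{2(Pw-zw)}{|w|^2},\qquad|\nabla z|=\frac{2\sqrt{z(1-z)}}{|w|}. \tag{A.2}$$

We set

$$\kappa=\phi(1),\qquad\chi=1-\phi_0/\kappa. \tag{A.3}$$

Since $\nabla\Phi(w)=\mathbb E_x[f^*(x)1_{w\cdot x>0}\,x]$, this gradient is bounded and is Lipschitz in the angle of $w$. Hence $\Phi$ and $|w|\nabla\Phi$ are globally Lipschitz.

Along $\dot w=|w|\nabla\Phi(w)$, the direction of $Pw$ is constant, $\log|w|$ has derivative $\phi$, and $\dot z=4z(1-z)\phi'$. Define

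$$b(z)=\exp\Big(-\int_z^1\frac{\kappa-\phi(u)}{4u(1-u)\phi'(u)}\,du\Big),\qquad \Pi(w)=b(z)\,|w|\,\frac{Pw}{|Pw|},$$

with $\Pi(w)=0$ if $Pw=0$. The integrand lies in $[0,C/u]$, so $0<b\le1$ on $(0,1]$. For $Pw\ne0$ we obtain

$$D\Pi(w)\big[|w|\nabla\Phi(w)\big]=\kappa\,\Pi(w),\qquad\|D\Pi(w)\|\le\frac C{\sqrt z}. \tag{A.4}$$

For all $w$ we also have $|w-\Pi(w)|\le C|Qw|$. If $z\ge1/2$, this follows from $1-b(z)\le C(1-z)$. Otherwise it follows from $|\Pi(w)|\le|w|\le\sqrt2|Qw|$.

### A.3 The good event

Put $z_j=|P\omega_j|^2$ and $\theta_j=P\omega_j/|P\omega_j|$. The $\theta_j$ have law $\rho$ and are independent of the $z_j$ and $s_j$. Let

$$q=\tfrac12\mathbb E\,b(z_1)^2,\qquad \mathcal I=\{j:s_j=1,\ z_j\ge\tfrac12\},\qquad g_j=\frac1n\sum_if^*(x_i)\sigma'_{ij}x_i.$$

With probability at least $1-Cn^{-5}$, the following four properties hold.

**(G1)** For every $w_j\ne0$ and every admissible choice of $\sigma'_{ij}$, we have $|g_j-\nabla\Phi(w_j)|\le\zeta:=C\sqrt{\log n/n}$.

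**(G2)** For unit vectors $\theta,\theta'$ at angle $\psi$, the fraction of inputs with $|\theta\cdot x_i|\le u$ and $|\theta'\cdot x_i|\le u'$ is at most $C\min\{u',\,uu'/\sin\psi\}+C\log n/n$.

**(G3)** Let $\mathcal G$ be the set of mixtures of the functions $x\mapsto1_{w\cdot x>0}\,v\cdot x$ with $|v|\le1$. Every $g\in\mathcal G$ satisfies $\|g\|^2\le2\|g\|_n^2+C\log^4n/n$.

**(G4)** We have $\frac1H\sum_jz_j^{-1}\le C$ and $|\mathcal I|\ge cH$. Every cap of radius $\delta$ contains a fraction at most $C\delta^m+n^{-2}$ of the $\theta_j$. For each sign,

$$\sup_x\Big|\frac1H\sum_{j:s_j=\pm1}b(z_j)^2\sigma(\theta_j\cdot x)-qf^*(x)\Big|\le n^{-2}.$$

Property (G1) is the Vapnik–Chervonenkis inequality [22], together with the fact that almost surely at most $d-1$ inputs lie on any hyperplane through the origin.

Property (G2) is the relative form of that inequality, $P_n(A)\le2P(A)+C\log n/n$. The bound on $P(A)$ is clear for a standard Gaussian vector. It transfers to the sphere by conditioning on the norm of that vector being at most one.

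For (G3) we use [19, Theorem 1] with the square loss. Consider a class bounded by one, whose Rademacher complexity is at most $\mathcal R$ on every set of $n$ points. The theorem gives $\|g\|^2\le2\|g\|_n^2+C(\mathcal R^2\log^3n+\log(1/\delta)/n)$ on the whole class, with probability $1-\delta$. Sauer's lemma gives $\mathcal R\le C\sqrt{\log n/n}$ for $\mathcal G$.

In (G4), the first bound is Chebyshev's inequality, as $\mathbb Ez_1^{-2}<\infty$ for $k\ge5$. The others follow from $H\ge n^5$, by the Vapnik–Chervonenkis inequality and by Hoeffding's inequality on a net.

We work on this event from now on.

### A.4 The symmetric trajectory

Define deterministic functions of time by $S(0)=0$ and

$$\dot S=1-M,\qquad M=q(\mu_+^2-\mu_-^2),\qquad\mu_+=\alpha e^{\kappa S},\qquad\mu_-=(1-\iota)\alpha e^{-\kappa S}.$$

Then $M$ increases from $M(0)\le1/2$ to $1$, and $\mu_-\le\mu_+\le C$. Let $t_0$ be the time at which $M=1/2$. Before $t_0$ we have $\dot S\ge1/2$. After $t_0$ we have $\dot M\ge2\kappa M(1-M)\ge\kappa(1-M)$. Consequently,

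$$t_0\le C\log(e/\alpha),\qquad\int_0^{t_0}\mu_+\,dt\le C,\qquad\text{and for }t\ge t_0:\quad\mu_+\ge1,\quad1-M\le e^{-\kappa(t-t_0)}. \tag{A.5}$$

The reference parameters $\bar\Theta$ are $\bar w_j=\mu_{s_j}\Pi(\omega_j)=\mu_{s_j}b(z_j)\theta_j$ and $\bar a_j=s_j|\bar w_j|$. They converge to a limit $\Theta^*$, with $\|\bar\Theta_t-\Theta^*\|\le Ce^{-\kappa(t-t_0)}$ for $t\ge t_0$. By (G4),

$$\|f_{\bar\Theta}-Mf^*\|_\infty\le2\mu_+^2n^{-2}. \tag{A.6}$$

Put $\Delta=\|\Theta-\bar\Theta\|$ and $F=f_\Theta-Mf^*$. The residual is $(1-M)f^*-F$, so

$$v_j=(1-M)g_j-\frac1n\sum_iF(x_i)\sigma'_{ij}x_i. \tag{A.7}$$

Finally, $\Delta=o(\mu_+)$ implies $\pi_t\to\rho$. Indeed, for Lipschitz $\varphi$, the average of $|w_j|^2\varphi(\hat w_j)$ then differs from its reference value by $o(\mu_+^2)$. The reference features converge to $\rho$ by the law of large numbers.

## B The alignment phase

**Lemma 5.** *Let $t\le t_0$ and suppose $\eta_t:=\zeta t+\iota\alpha^\chi+n^{-2}\le c$. Then, for all $j$, $|w_j|\le3\mu_+$ and*

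$$|w_j-\bar w_j|\le C\mu_+\Big(\frac{\eta_t}{\sqrt{z_j}}+\iota\Big(\frac\alpha{\mu_+}\Big)^\chi\Big).$$

*In particular, $\Delta(t_0)\le C\eta$ if $\eta\le c$.*

*Proof.* Let $B(t)=\int_0^t(\zeta+\|F\|_\infty)$. By (A.7) and (G1),

$$|v_j-\dot S\,\nabla\Phi(w_j)|\le\dot B.$$

We work on the initial interval where $B\le1$. As $0\le\phi\le\kappa$, positive neurons satisfy $|w_j|\le\mu_+e^B$ and negative ones satisfy $|w_j|\le\alpha e^B$. We claim that

$$|w_j-\bar w_j|\le C\mu_+\big(B/\sqrt{z_j}+\iota(\alpha/\mu_+)^\chi\big). \tag{B.1}$$

If $k=d$, then $\nabla\Phi=\kappa\hat w$. Hence $|w_j|\le\mu_{s_j}e^B$, and $w_j/\mu_{s_j}$ moves at speed at most $3\dot B$. This proves the claim. If $k<d$ and $s_j=-1$, then $\bar w_j=0$, and the claim follows from $|w_j|\le3\alpha$.

It remains to treat $k<d$ and $s_j=1$. The power series shows that $\phi-2z\phi'\le\phi_0$. By (A.2),

$$\frac d{dt}|Qw_j|\le\phi_0\dot S|Qw_j|+3\mu_+\dot B.$$

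Integrating and using $\phi_0\le\kappa$ gives

$$|Qw_j|\le\alpha e^{\phi_0S}+3\mu_+B=\mu_+\big((\alpha/\mu_+)^\chi+3B\big).$$

This controls $|w_j-\Pi(w_j)|$.

Next, (A.2) gives $\frac d{dt}\sqrt z\ge-\dot B$. If $\sqrt{z_j}\ge2B(t)$, then $\sqrt z\ge\sqrt{z_j}/2$ up to time $t$. By (A.4), the vector $\Pi(w_j)/\mu_+$ then moves at speed at most $C\dot B/\sqrt{z_j}$. It starts at $\Pi(\omega_j)$, so

$$|\Pi(w_j)-\bar w_j|\le C\mu_+B/\sqrt{z_j}.$$

If $\sqrt{z_j}<2B(t)$, the same bound holds because both vectors have norm at most $3\mu_+$. This proves (B.1).

Since $|a_j-\bar a_j|\le|w_j-\bar w_j|$, (B.1) and (G4) give $\Delta\le C\mu_+(B+\iota(\alpha/\mu_+)^\chi)$. Also $\|f_\Theta-f_{\bar\Theta}\|_\infty\le C\mu_+\Delta$. With (A.6) we obtain

$$\dot B\le\zeta+C\mu_+^2(B+n^{-2})+C\iota\,\alpha^\chi\mu_+^{2-\chi}.$$

Grönwall's lemma and (A.5) yield $B(t)\le C\eta_t$. For $c$ small, $B$ does not reach $1$ by time $t$, and the lemma follows. ∎

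## C Proof of Theorem 1

Let $t\ge t_0$ and $Y=\Delta^2+\eta^2$. We work while $Y\le1$, so that $\|\Theta\|\le C$. Write $\Theta-\bar\Theta=(h_j^a,h_j^w)_j$.

**Step 1: an energy inequality.** Let $X(a,w)=(\Phi(w),a\nabla\Phi(w))$, with $X(0,0)=0$. This field is Lipschitz on each cone $\{a=\pm|w|\}$. Since $\nabla\Phi=\kappa\hat w$ on $U$, every reference neuron moves with velocity $(1-M)X$. Therefore (A.7) and (G1) give

$$\frac12\frac d{dt}\Delta^2\le C(1-M)(\Delta^2+\zeta\Delta)-\langle F,J\rangle_n,\qquad J(x_i)=\frac1H\sum_j\sigma'_{ij}\big(h_j^aw_j+a_jh_j^w\big)\cdot x_i.$$

The identity $h^aw+ah^w=aw-\bar a\bar w+h^ah^w$ shows that $J=F+R$, where

$$R(x_i)=(Mf^*-f_{\bar\Theta})(x_i)+\frac1H\sum_j\sigma'_{ij}h_j^a\,h_j^w\cdot x_i+\frac1H\sum_j\bar a_j\big[\sigma(\bar w_j\cdot x_i)-\sigma'_{ij}\,\bar w_j\cdot x_i\big].$$

As $-2\langle F,F+R\rangle_n\le-\|F\|_n^2+\|R\|_n^2$ and $\zeta\le C\eta$, we obtain

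$$\dot Y+\|F\|_n^2\le Ce^{-\kappa(t-t_0)}Y+\|R\|_n^2. \tag{C.1}$$

**Step 2: the remainder.** The first two terms of $R$ are bounded by $Cn^{-2}+\Delta^2\le CY$.

Put $\ell_j=|\bar w_j|\le C$ and $h_j=|h_j^w|$. The bracket in the third term vanishes if $|\bar w_j\cdot x_i|>h_j$, and its absolute value is at most $h_j$ otherwise. That term is thus bounded by

$$R_0(x)=\frac1H\sum_j\ell_jh_j\,1\{\ell_j|\theta_j\cdot x|\le h_j\}.$$

Let $\psi_{jl}$ be the angle between $\theta_j$ and $\theta_l$. Expanding the square and applying (G2) gives

$$\|R_0\|_n^2\le\frac C{H^2}\sum_{j,l}\min\Big\{h_jh_l^2,\ \frac{h_j^2h_l^2}{\sin\psi_{jl}}\Big\}+C\Delta^2\frac{\log n}n.$$

The last term is at most $CY^2$. Take $\delta=Y^{1/(m+2)}$, so that $\delta^m\ge Y\ge n^{-2}$. The pairs with $\sin\psi_{jl}\ge\delta$ contribute at most $C\Delta^4/\delta$.

For each $l$, the remaining indices $j$ form a fraction at most $C\delta^m$ of all indices, by (G4). By Cauchy–Schwarz, these pairs contribute at most $C\Delta^3\delta^{m/2}$. Both contributions are at most $CY^{\beta_m}$. Hence

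$$\|R\|_n^2\le CY^{\beta_m}. \tag{C.2}$$

**Step 3: the training error.** Lemma 5 gives $Y(t_0)\le C\eta^2$. Set

$$T=t_0+T_1,\qquad T_1=c_1\eta^{-2(\beta_m-1)}.$$

By (C.1) and (C.2), $\log Y$ grows at rate at most $Ce^{-\kappa(t-t_0)}+CY^{\beta_m-1}$. For a small enough constant $c_1$, a continuity argument gives $Y\le C\eta^2$ on $[t_0,T]$. Integrating (C.1) then gives $\int_{t_0}^T\|F\|_n^2\,dt\le C\eta^2$.

The training loss is nonincreasing, and $\|r\|_n\le\|F\|_n+e^{-\kappa(t-t_0)}$. Averaging over $[T-T_1/2,T]$ yields

$$\|r_T\|_n^2\le C\eta^2/T_1+2e^{-\kappa T_1}\le C\eta^{2\beta_m},\qquad\|\Theta_T-\Theta^*\|\le C\eta. \tag{C.3}$$

**Step 4: the test error.** Let $\|\Theta-\Theta^*\|\le D\le1$. Differentiating the network along the segment from $\Theta^*$ to $\Theta$ shows that $f_\Theta-f_{\Theta^*}\in CD\,\mathcal G$. By (G3) and (A.6),

$$\epsilon(f_\Theta)\le C\Big(\|f_\Theta-f^*\|_n^2+D^2\,\frac{\log^4n}n+n^{-4}\Big). \tag{C.4}$$

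Since $\beta_m-1<1$, we have $\log^4n/n\le C\eta^{2(\beta_m-1)}$. So (C.3) and (C.4) give $\epsilon(f_T)\le C\eta^{2\beta_m}$. The statements on the features follow from $\Delta(T)\le C\eta$, from $Q\bar w_j=0$ and from Section A.4.

Finally, $T\le Cn$ by (A.5). By (A.1), we always have $\|f_T\|_\infty\le1+T$. The complement of the good event therefore contributes at most $Cn^{-3}$ to the expected error, for any measurable choice of solution. ∎

## D Proof of Theorem 2

For $r\in\mathbb R^n$, define $p_r(w)=\frac1n\sum_ir_i\sigma(w\cdot x_i)$. Put

$$\varrho=\frac{n^{-2/m}}{\log n},\qquad\Lambda=\frac{\log n}\varrho,\qquad\Gamma=\frac{n^{-1/2-4/m}}{\log^6n}.$$

We call a quantity *negligible* if it is smaller than every negative power of $n$.

**Lemma 6.** *Let $m\ge9$. With probability tending to one, every $r\in\mathbb R^n$ satisfies*

$$\Big(\frac1{|\mathcal I|}\sum_{j\in\mathcal I}|p_r(\theta_j)|^{4/3}\Big)^{3/4}\ge\Gamma\|r\|_n.$$

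*Proof.* **Separation.** Let $u_i=Px_i$. For every $v\in U$, every line $L\subset U$ through the origin, and every $t>0$,

$$\mathbb P(|u_i-v|\le t)\le Ct^m,\qquad\mathbb P(\operatorname{dist}(u_i,L)\le t)\le Ct^m. \tag{D.1}$$

If $k=d$, the first bound is the area of a cap. If $k<d$, it holds because $m\le d-2$ coordinates of $x_i$ have a bounded density. The second bound follows from the Gaussian comparison used for (G2).

As $n^2\varrho^m\to0$, we may assume that $\operatorname{dist}(u_i,\mathbb Ru_l)\ge\varrho$ for all $i\ne l$. In particular $|u_i|\ge\varrho$, and the $2n$ points $\pm u_i$ are $\varrho$-separated.

**A test function.** Let $\xi$ be a standard Gaussian vector in $U$, and set $A(u,u')=\mathbb E[\cos(\Lambda\xi\cdot u)\,\sigma(\xi\cdot u')]$. For $|u'|\le1$ and $\varrho\le|u|\le1$,

$$|A(u,u')|\le e^{-\Lambda^2\operatorname{dist}(u,\mathbb Ru')^2/2},\qquad-A(u,u)\ge c\Lambda^{-2}. \tag{D.2}$$

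For the first bound, integrate out the component of $\xi$ orthogonal to $u'$. For the second, two integrations by parts give $\mathbb E[\sigma(Z)\cos(tZ)]\sim-(2\pi)^{-1/2}t^{-2}$ for a standard normal $Z$. We apply this with $t=\Lambda|u|\ge\log n$.

The off-diagonal entries $A(u_i,u_l)$ are negligible. So $g(\xi)=-\sum_ir_i\cos(\Lambda\xi\cdot u_i)$ satisfies

$$\mathbb E[g(\xi)p_r(\xi)]\ge c\Lambda^{-2}\|r\|_n^2. \tag{D.3}$$

**Its fourth moment.** Consider the sums $\pm u_i\pm u_l$ with $i<l$, of which there are at most $2n^2$. Two sums in the same ball of radius $\varrho/3$ cannot share a signed summand, by separation. Each sum in the ball thus shares an index with at most two others. At least a third of them can therefore be chosen with pairwise disjoint indices.

By (D.1), the probability that some $N$ sums with disjoint indices all lie within $\varrho$ of the first is at most $(2n^2)^N(C\varrho^m)^{N-1}$. This tends to zero for $N=\lceil\log n\rceil$. So we may assume that every ball of radius $\varrho/3$ contains at most $C\log n$ sums. Now write

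$$g^2=\sum_ir_i^2\cos^2(\Lambda\xi\cdot u_i)+\frac12\sum_{i<l}\sum_{\pm,\pm}r_ir_l\,e^{\mathrm i\Lambda\xi\cdot(\pm u_i\pm u_l)}.$$

The exponentials attached to two sums $s,s'$ have inner product $e^{-\Lambda^2|s-s'|^2/2}$. Their Gram matrix has row sums at most $C\log n$, and so has operator norm at most $C\log n$. Hence

$$\mathbb E\,g^4\le C\log n\,\Big(\sum_ir_i^2\Big)^2=Cn^2\log n\,\|r\|_n^4. \tag{D.4}$$

**Finite width.** For $j\in\mathcal I$, multiply $\theta_j$ by an independent radius to obtain a standard Gaussian vector $\xi_j$. Recall that $|\mathcal I|\ge cn^5$. By Hoeffding's inequality, with probability tending to one, the averages over $\mathcal I$ of the following functions are all within $n^{-2}$ of their means:

- the $n^4$ products of four of the functions $\cos(\Lambda\xi\cdot u_i)$;
- the $n^2$ functions $1_{|\xi|\le\log n}\cos(\Lambda\xi\cdot u_i)\sigma(\xi\cdot u_l)$.

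The truncation changes the means negligibly, and $\sum_i|r_i|\le n\|r\|_n$. Passing to averages therefore costs at most $2n^{-1}\|r\|_n^2$ in (D.3) and $n^2\|r\|_n^4$ in (D.4), for all $r$ at once. Both bounds persist. Hölder's inequality now gives

$$c\Lambda^{-2}\|r\|_n^2\le\frac{\log n}{|\mathcal I|}\sum_{j\in\mathcal I}|g(\xi_j)||p_r(\theta_j)|\le C\sqrt n\,\log^{5/4}n\;\|r\|_n\Big(\frac1{|\mathcal I|}\sum_{j\in\mathcal I}|p_r(\theta_j)|^{4/3}\Big)^{3/4}.$$

This proves the lemma. ∎

**A lower bound on the gradient.** Let $D=n^{-1/2+9/(2m)}$, and suppose $\|\Theta-\Theta^*\|\le D$. For $j\in\mathcal I$, we have $w_j^*=\ell_j\theta_j$ with $c\le\ell_j\le C$. Put $h_j=|w_j-w_j^*|$, and let $r$ be the current residual.

We bound the bracket as in Step 2 of Appendix C. Cauchy–Schwarz and (G2) then give

$$|p_r(w_j^*)-v_j\cdot w_j^*|\le C\|r\|_n\,h_j\,(h_j+\log n/n)^{1/2}.$$

If $h_j\le\ell_j/2$, then $|v_j\cdot w_j^*|\le2|w_j||v_j|=2|\dot w_j|$. Otherwise $|p_r(\theta_j)|\le\|r\|_n\le Ch_j^{3/2}\|r\|_n$. In both cases,

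$$|p_r(\theta_j)|\le C|\dot w_j|+C\|r\|_n\big(h_j^{3/2}+h_j\sqrt{\log n/n}\big).$$

The $L^{4/3}$ norm of $h_j^{3/2}$ involves only the mean square of $h_j$. Lemma 6 therefore yields

$$\Gamma\|r\|_n\le C\|\dot\Theta\|+CD^{3/2}\|r\|_n.$$

We have $D^{3/2}/\Gamma=n^{-1/4+43/(4m)}\log^6n$, which tends to zero for $m\ge44$. Thus

$$\|\dot\Theta\|\ge c\Gamma\|r\|_n\qquad\text{whenever }\|\Theta-\Theta^*\|\le D. \tag{D.5}$$

**Convergence.** While (D.5) applies, (A.1) shows that $\|r\|_n$ decays exponentially and that $\frac d{dt}\|r\|_n\le-c\Gamma\|\dot\Theta\|$. By (C.3), for $t\ge T$,

$$\|\Theta_t-\Theta^*\|\le C\eta+C\eta^{\beta_m}/\Gamma\le Cn^{-\frac12+\frac4m+\frac1{2(m+2)}+\frac1{2m^2}}\log^6n\le n^{-c}D.$$

The last step uses $\frac1{m+2}+\frac1{m^2}<\frac1m$. So the trajectory never leaves the ball. It has finite length and converges to an interpolant.

Finally, (C.4) gives, for all $t\in[T,\infty]$ and large $n$,

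$$\epsilon(f_t)\le C\eta^{2\beta_m}+Cn^{-2c}D^2\,\frac{\log^4n}n\le n^{-2+9/m}.$$

The convergence of $\pi_\infty$ follows from Section A.4. ∎

## E Proof of Proposition 3

The integral operator with kernel $\sigma(\theta\cdot x)$ multiplies spherical harmonics of degree $l$ by a number $\varphi_l$. For all even $l$, we have $|\varphi_l|\asymp(1+l)^{-s}$ with $s=(d+2)/2$ [4, Appendix D].

**(a)** Write $f=\sum_{j\le N}a_j\sigma(w_j\cdot x)$ with $|w_j|=1$. Take $\delta=cN^{-1/m}$, and choose $3N$ points in a fixed small cap of $\Sigma$ at mutual distance at least $3\delta$. At least $N$ of the $\delta$-balls of $\mathbb S^{d-1}$ around these points contain none of the $\pm w_j$.

Let $\psi$ be a sum of smooth bumps of height one and width $\delta$, placed on $N$ such balls and on their antipodes. Then $\psi$ is even, $\psi(w_j)=0$ for all $j$, and $\int\psi\,d\rho\ge c$.

The Sobolev bound $\|\psi\|_{H^l}^2\le CN\delta^{d-1-2l}$ holds for integers $l\le s+1$, and so for $l=s$ by interpolation. Thus $\psi(\theta)=\mathbb E_x[\tilde\psi(x)\sigma(\theta\cdot x)]$ for some $\tilde\psi$ with $\|\tilde\psi\|^2\le CN\delta^{-3}$. It follows that

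$$c\le\int\psi\,d\rho-\sum_ja_j\psi(w_j)=\mathbb E_x\big[\tilde\psi\,(f^*-f)\big]\le C\big(N\delta^{-3}\epsilon(f)\big)^{1/2},$$

which is (a).

**(b)** Let $V$ be the least total variation of an interpolant. Every weight-decay predictor has $|\gamma|\le V$, so its mean over the sphere is at most $\varphi_0V$. The mean of $f^*$ is $\varphi_0$, and $V\le1$. Hence $\epsilon(f)\ge\varphi_0^2(1-V)^2$. By linear programming duality,

$$V=\sup\Big\{\int p_r\,d\rho:\ |p_r|\le1\text{ on }\mathbb S^{d-1}\Big\}.$$

We use the notation and the separation event of Appendix D. Fix a feasible $r$ and put $\tau=\int(1-p_r)\,d\rho$. By (D.3) and $|g|\le n\|r\|_n$, we have $\|r\|_n\le Cn\Lambda^2$.

Let $\nu(u)=c_k|u|/A(u,u)$ if $|u|\ge\varrho$, and $\nu(u)=0$ otherwise. Then $|\nu|\le C\Lambda^2$. Define $G(\xi)=\sum_i\nu(u_i)\cos(\Lambda\xi\cdot u_i)$, which does not depend on $r$. By (D.2), uniformly over feasible $r$,

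$$\mathbb E_\xi[G\,p_r]=1-\tau+o(1). \tag{E.1}$$

We need two properties of $G$. Both use that $\mathbb Ee^{-\Lambda^2Z^2/2}\le C\Lambda^{-m}\le Cn^{-2}$ when $Z$ is either of the distances in (D.1).

First, $|\xi|=c_k^{-1}\int\sigma(\xi\cdot\theta)\,d\rho(\theta)$. By (D.2), the quantity $|\mathbb E_\xi[G|\xi|]|$ has mean at most $C\Lambda^2/n$ over the sample. It therefore tends to zero in probability.

Second, let $\bar G(\xi)$ be the mean of $G(\xi)$ over the sample. Since $\mathbb E_\xi[\cos(\Lambda\xi\cdot u)\cos(\Lambda\xi\cdot u')]=\frac12\sum_\pm e^{-\Lambda^2|u\pm u'|^2/2}$, we have $\mathbb E_\xi\bar G^2\le C\Lambda^4$. By Hoeffding's inequality, $|G-\bar G|$ exceeds $K_n=\Lambda^2\sqrt n\log n$ with negligible probability. By Markov's inequality, $\mathbb E_\xi(|G|-K_n)_+^2\le\Lambda^4\log n$ with probability tending to one.

Substitute $p_r(\xi)=|\xi|-|\xi|(1-p_r(\hat\xi))$ into (E.1). Using $0\le1-p_r\le2$ on $\Sigma$ and Cauchy–Schwarz, we get

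$$1-\tau\le o(1)+CK_n\tau+C\Lambda^2\sqrt{\tau\log n}.$$

For $m\ge9$ we have $\Lambda^2=o(\sqrt n)$, so this forces $\tau\ge c/K_n$. Therefore $\epsilon(f)\ge cK_n^{-2}\ge n^{-1-9/m}$ for large $n$.

**(c)** By rotation invariance, the expected error does not depend on $U$. We may therefore draw $U$ uniformly at random. The operator $\mathbb E_U[f^*\otimes f^*]$ commutes with rotations. On harmonics of degree $l$ it equals $\|f_l^*\|^2/N_l$, where $f_l^*$ is the corresponding component of $f^*$ and $N_l\asymp(1+l)^{d-2}$ is the dimension.

The variable $z=|Px|^2$ has the law $\mathrm{Beta}(\frac k2,\frac{d-k}2)$. The harmonic of degree $2j$ that depends only on $z$ is therefore the Jacobi polynomial in $2z-1$ with parameters $\frac{d-k}2-1$ and $\frac k2-1$. After normalization, its squared value at $z=1$ is of order $(1+j)^{d-k-1}$.

It follows that $\|f_l^*\|^2\ge c\varphi_l^2(1+l)^{d-k-1}$ for even $l$. The corresponding eigenvalue is thus at least $c(1+l)^{-k-d-1}$.

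Choose $L\asymp n^{1/(d-1)}$ so that the even harmonics of degree at most $L$ span at least $2n$ dimensions. Given the inputs, the predictor lies in a space of dimension at most $n$ that does not depend on $U$. Its mean error is therefore at least $n\cdot cL^{-k-d-1}\ge cn^{-(m+3)/(d-1)}$. ∎

## F Proof of Proposition 4

**(a)** Here $\eta\to0$, so Lemma 5 applies on $[0,t_0]$. It gives $\mathcal M(t_0)\ge c$, and so $t_1\le t_0$. At $t_1$ we have $1/n\le9\mu_+^2$, so $\alpha/\mu_+\to0$. Thus $\Delta=o(\mu_+)$, and Section A.4 concludes.

**(b)** Let $\Phi_n(w)=\frac1n\sum_if^*(x_i)\sigma(w\cdot x_i)$. Let $\theta^*$ maximize $\Phi_n$ on $\Sigma$, with value $\Phi^*$. By (G1), $\Phi_n-\Phi$ is $\zeta$-Lipschitz, and is bounded by $\zeta$ on the sphere. Also $\kappa-\Phi(\hat w)\asymp\operatorname{dist}(\hat w,\Sigma)^2$.

*Growth rates.* On $[0,t_1]$ we have $|v_j-g_j|\le\mathcal M\le1/n$. So positive neurons grow, and negative neurons decay, at exponential rates in $[\phi_0/2,2]$. It follows that $c\log(1/\alpha)\le t_1<\infty$ and $\int_0^{t_1}\mathcal M\,dt\le C/n$. The negative neurons carry a vanishing part of $\pi_{t_1}$.

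For a positive neuron, let $g_j^\perp$ be the part of $g_j$ orthogonal to $w_j$. Then

$$\frac d{dt}\log|w_j|=\Phi_n(\hat w_j)+O(1/n),\qquad\frac d{dt}\Phi_n(\hat w_j)=g_j^\perp\cdot v_j\ge-\mathcal M.$$

So $\Phi_n(\hat w_j)$ is nondecreasing up to an error $C/n$, and

$$\log\big(|w_j(t_1)|/\alpha\big)\le t_1\big(\Phi_n(\hat w_j(t_1))+C/n\big). \tag{F.1}$$

*The fastest neurons.* With probability tending to one, a fraction at least $1/n$ of the indices satisfy $j\in\mathcal I$ and $|\theta_j-\theta^*|\le1/\log n$. Apply Lemma 5 at time $t'=\log^{3/2}n$, which precedes both $t_0$ and $t_1$. For these indices it gives $|\hat w_j(t')-\theta_j|\le C\log^2n/\sqrt n$.

Hence $\Phi_n(\hat w_j)\ge\Phi^*-o(n^{-1/2})$ on $[t',t_1]$. Since $t'=o(t_1/\sqrt n)$, these neurons satisfy

$$\log\big(|w_j(t_1)|/\alpha\big)\ge t_1\big(\Phi^*-o(n^{-1/2})\big). \tag{F.2}$$

Fix $u>0$. By (F.1) and (F.2), the positive neurons ending in $\{\Phi_n<\Phi^*-u/\sqrt n\}$ have total weight at most $ne^{-ut_1/\sqrt n}$ under $\pi_{t_1}$. This tends to zero.

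*Uniqueness of the maximum.* Put $Z_n=\sqrt n(\Phi_n-\kappa)$ on $\Sigma$. Any direction with $\Phi_n\ge\Phi^*-u/\sqrt n$ lies within $C\sqrt\zeta$ of a point $\theta\in\Sigma$. As $\zeta^{3/2}=o(n^{-1/2})$, this point satisfies $Z_n(\theta)\ge\max Z_n-2u$ for large $n$.

By the central limit theorem for uniformly Lipschitz random functions, $Z_n$ converges in law in $C(\Sigma)$ to a Gaussian process $Z$. For $\theta\ne\theta'$, the function $f^*(x)(\sigma(\theta\cdot x)-\sigma(\theta'\cdot x))$ is not constant, so $Z(\theta)-Z(\theta')$ has positive variance. A continuous Gaussian process on a compact metric space with this property almost surely has a unique maximizer [23, Lemma 2.6].

The functions $Z$ for which $\{Z\ge\max Z-2u\}$ has diameter at least $\delta/2$ form a closed subset of $C(\Sigma)$. Its probability under the limit law tends to zero as $u\to0$. The portmanteau theorem, with $n\to\infty$ and then $u\to0$, completes the proof. ∎
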